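# Optimal Adaptation to the Stream under Personalized $w$-Event Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mechanisms for $w$-event privacy save budget by repeating an old release while the stream is quiet. The best rule for doing so depends on the stream, and no rule was known to be nearly best on all streams. We determine the optimal guarantee of this kind. We give an online mechanism, the Priced Backoff Mechanism (PBM), for personalized and time-varying windows and budgets. On every stream, its expected squared error is within a factor $O(\log^2 w)$ of the best release plan chosen in hindsight, where $w$ is the longest window. The plan sees all data and all future requirements, and pays nothing to locate changes. The factor does not depend on the number of users, the dimension, the budgets or the horizon. The guarantee extends to plans that switch among public forecasters. We also prove that every private online mechanism loses a factor $\Omega(\log^2 w)$, even in the classical homogeneous model. The optimal competitive ratio is therefore $\Theta(\log^2 w)$, and personalization does not increase its order.

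**Keywords:** Differential privacy · Stream data · Event privacy · Personalized privacy · Competitive analysis

## 1 Introduction

Traffic monitors and location services publish a histogram of their users at every time slot. Under $w$-event privacy [1], any $w$ consecutive slots share one privacy budget. Research on this model has centered on one decision: when to pay for a fresh release, and how much to pay.

Du et al. [2] let each user choose a window and a budget and revise them over time. They pose the problem of minimizing total squared error under these constraints. They propose distribution mechanisms (PBD, DPBD) and absorption mechanisms (PBA, DPBA). In their experiments each family loses to the other on some data, in one direction by three orders of magnitude, and they leave adaptive switching to future work. In the homogeneous model, a large benchmark found that simple baselines often match the adaptive mechanisms [3]. We ask whether a single mechanism can be nearly as good, on every stream, as the best schedule for that stream.

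**Example 1.** Consider one count over $w$ slots, with all users holding the budget $\mathcal E$. If the count is constant, one release gives total squared error $2w/\mathcal E^2$. A release by PBA at the first slot alone costs $8w^2/\mathcal E^2$. PBD tests for change with noise of scale $2w/\mathcal E$. It therefore republishes by accident, halving its budget each time, until its noise is also of that order. Both lose a factor $\Omega(w)$.

Now let the count jump during the first $\ell$ slots and then freeze. In hindsight, error $O((\ell^3+w)/\mathcal E^2)$ is attainable. An online mechanism must spend before it learns $\ell$.

*Challenges.* There are three obstacles, and we can afford only one logarithm for all of them together.

(1) **Hidden Changes.** Change points are private. The standard sparse vector technique loses a logarithmic factor in detecting them.

(2) **Unknown Value of Budget.** The right amount to spend depends on how long a release will stay valid and on how many changes will follow.

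(3) **Overlapping Requirements.** One release draws on many windows of many users. Leaving users out saves their budgets but biases the result.

*Contributions.*

- We formulate the hindsight optimum for the problem of [2] in Section 3.
- We design PBM and prove that it is private and $O(\log^2 w)$-competitive in Section 4. For fixed requirements, it competes with every schedule that PBD, PBA or any switching between them could produce.
- We prove a matching $\Omega(\log^2 w)$ lower bound for all private online mechanisms in Section 5.
- We also show in Section 5 that, for homogeneous requirements and prescribed change points at most $w$ apart, no private mechanism has worst-case error below a constant fraction of the benchmark.

The results are theoretical. The constants are large and we have not optimized them.

## 2 Related Work

### 2.1 Adaptive Stream Estimation under Differential Privacy

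Kellaris et al. [1] introduce $w$-event privacy with Budget Distribution and Budget Absorption. FAST [4], RescueDP [5] and SPAS [6] adapt their sampling to the data. To our knowledge, none of these has a nontrivial competitive guarantee. The bounds in [1,2] depend on quantities generated by the mechanism itself, such as its number of publications.

Dwork et al. [7] and Henzinger et al. [8] track statistics that change rarely, with maximum-error bounds in terms of the total amount of change. Dong et al. [9] adapt to the size of users' contributions, up to polylogarithmic factors. Private prediction from experts [10] protects a single round, whereas here a user may affect every slot of a window. Khoshmehr and Beltran [11] study competitive budgeting when each query declares the accuracy it needs. In our problem that need depends on private data.

### 2.2 Personalized Differential Privacy

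Jorgensen et al. [12] introduce the sampling mechanism used in [2]. Optimality results for a single personalized release appear in [13,14]. Cyffers and Ziani [15] compare full personalization with applying one privacy level to a subset of users, which is the form our releases take. Du et al. [2] are closest to this work. Their bound for PBD is exponential in the number of publications per window, and they give no lower bounds.

### 2.3 Borrowed Techniques

Our multiplicative prices come from online routing [16]. Our alarm is a form of the sparse vector technique [17]. Its hidden threshold acts multiplicatively, like the hidden pass probability of Cohen et al. [18]. Combining forecasters by a median follows [19], and mixing with the prior follows [20]. Lemma 3 is related in spirit to the volume bounds of [21].

## 3 Problem Settings

### 3.1 Data Stream

At slot $t=1,2,\dots$, user $i\in[n]$ holds $x_{i,t}\in\{0,\mathbf e_1,\dots,\mathbf e_d\}\subset\mathbb R^d$. The histogram is $c_t=\sum_i x_{i,t}$. An online mechanism publishes $r_t$ at slot $t$, and its error is
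$$\mathrm{Err}_T=\sum_{t\le T}\|r_t-c_t\|^2 .$$
Norms are Euclidean. A number is *dyadic* if it equals $2^k$ for some $k\in\mathbb Z$.

### 3.2 Personalized Privacy Requirement

Fix a known bound $w\ge2$ on window lengths.

**Definition 1 (Requirement).** A requirement $q=(i,I,\mathcal E)$ consists of a user $i$, an interval $I$ of at most $w$ slots, and a budget $0<\mathcal E<\infty$. It is public, is announced by the first slot of $I$, and is *active* during $I$.

There is at most one requirement per pair $(i,I)$, and every user has an active requirement at every slot. The stream and the requirements are arbitrary but do not depend on the mechanism's coins.

**Definition 2 (Privacy).** A mechanism is *private* if the following holds for every requirement $(i,I,\mathcal E)$ and every $T$. Changing $(x_{i,t})_{t\in I}$ changes the probability of any event about $(r_1,\dots,r_T)$ by a factor of at most $e^{\mathcal E}$.

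The *fixed* setting of [2] gives user $i$ the budget $\mathcal E_i$ on every interval of length $w_i$. Their forward requirements are also instances of Definition 1. A backward requirement is covered if it is announced when its window opens. Some notice is needed, since a mechanism that honors arbitrarily small retroactive budgets cannot use the data at all.

The fixed setting is *homogeneous* if all users have the same $(w,\mathcal E)$. In that case, *classical* $w$-event privacy [1] also allows the one changed row to belong to different users at different slots of $I$.

### 3.3 The Hindsight Optimum

The mechanisms of [2] choose a *schedule*. It consists of publication slots $1=t_1<t_2<\cdots$, budgets $\epsilon_{i,j}\ge0$ and thresholds $\theta_j>0$, subject to $\sum_{j:\,t_j\in I}\epsilon_{i,j}\le\mathcal E$ for each requirement $(i,I,\mathcal E)$. Publication $j$ samples user $i$ with probability
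$$p_{i,j}=\min\{1,(e^{\epsilon_{i,j}}-1)/(e^{\theta_j}-1)\}$$
and adds Laplace noise of scale $1/\theta_j$. Its reporting error, as in [2] but with the noise summed over $d$ coordinates, is
$$\mathrm{err}_j=\sum_i p_{i,j}(1-p_{i,j})+\Big(\sum_i(1-p_{i,j})\Big)^2+\frac{2d}{\theta_j^2}.$$
Let $S_j\subseteq[T]$ run from $t_j$ to just before the next publication. Define
$$\mathrm{SCH}_T=\inf_{\text{schedules}}\ \sum_j\sum_{t\in S_j}\big(\|c_t-c_{t_j}\|^2+\mathrm{err}_j\big).$$
The infimum is taken with the stream in hand.

We compete with a more flexible object. Let $\mathcal F$ be a finite library of *forecasters*, that is, fixed sequences $f=(f_t)$ in $\mathbb R^d$ with $f_t$ public at slot $t$. Examples are linear trends and daily profiles. Fix a positive prior $\pi$ on $\mathcal F$ and put $L(f)=\lceil\ln(e/\pi(f))\rceil$. The *trivial library* is $\{0\}$, with $L=1$.

**Definition 3 (Plan).** A plan partitions $[T]$ into intervals $S_j$. For each $j$ it chooses an accuracy $\alpha_j>0$, a set $D_j$ of at most $\alpha_j$ omitted users, an offset $m_j\in\mathbb R^d$ and a forecaster $f^j$. For each requirement $(i,I,\mathcal E)$ it must satisfy
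$$\sum_{j:\ S_j\cap I\ne\emptyset,\ i\notin D_j}\frac{L(f^j)\sqrt d}{\alpha_j}\le\mathcal E. \tag{1}$$
Its costs are
$$\mathrm{Fit}=\sum_j\sum_{t\in S_j}\|c_t-m_j-f^j_t\|^2,\qquad \mathrm{Noise}=\sum_j|S_j|\,\alpha_j^2 .$$
Let $\mathrm{OPT}_T$ be the infimum of $\mathrm{Fit}+\mathrm{Noise}$ over plans.

**Proposition 1.** *For fixed requirements and the trivial library, $\mathrm{OPT}_T\le16\,\mathrm{SCH}_T$.*

*Proof.* Given a schedule, put $m_j=c_{t_j}$, $D_j=\{i:\epsilon_{i,j}<\theta_j/2\}$ and
$$\alpha_j=4\max\Big\{\sqrt d/\theta_j,\ \sum_i(1-p_{i,j})\Big\}.$$
Then $\alpha_j^2\le16\,\mathrm{err}_j$. By convexity $p_{i,j}\le1/2$ on $D_j$, so $|D_j|\le\alpha_j$. Outside $D_j$ we have $\sqrt d/\alpha_j\le\epsilon_{i,j}/2$. A window of user $i$ meets at most one $S_j$ that began before it, and for that one $\epsilon_{i,j}\le\mathcal E_i$. This gives (1). ∎

*Remark 1.* Condition (1) charges a release to every window in which it is used. Time-varying requirements need such a convention. Take $d=1$, $c_1=0$ and $c_2=n$ with very large budgets, followed by slots with negligible budgets. The continuations "always $0$" and "always $n$" both have $\mathrm{SCH}_T=O(n^2)$. Every private mechanism has error $\Omega(Tn^2)$ on one of them.

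## 4 Priced Backoff Mechanism

PBM works in *epochs*. Each epoch has a *level* $a$, which is a guess of how long its release will stay valid. If the release survives, the level grows geometrically. If it accumulates too much error, an alarm resets the level to $1$. Prices on the requirements decide how accurate each release is and who is omitted.

Put $\delta=2^{-13}$ and $K=900\,\delta^{-1}\ln w$. Let $B$ be a large absolute constant, fixed in Section 7.2.

### 4.1 Priced Budget Selection

For $q=(i,I,\mathcal E)$, let $\rho_q$ be the least dyadic number that is at least $K\sqrt d/\mathcal E$. This is the finest accuracy at which PBM will use data covered by $q$. Requirements with the same interval and the same $\rho$ form a *group*. Let $n_q$ be the size of the group of $q$, and put
$$\nu_q=\rho_q^2/(w^2n_q).$$
Each requirement has a *weight* $\mu_q$, initially $0$.

Fix a slot $t$ and a dyadic $\alpha$.

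- A user is *blocked* at $\alpha$ if one of their active requirements has $\rho_q>\alpha$.
- The *load* $u_q(\alpha)$ is $\rho_q/\alpha$ if $\rho_q>\alpha/w$, and $0$ otherwise.
- $\mathrm{price}_i(\alpha)$ is $\infty$ if $i$ is blocked. Otherwise it is $\sum_q\mu_qu_q(\alpha)$, summed over the active requirements of $i$.

Let $\phi_t$ be the least dyadic $\alpha$ at which at most $\alpha$ users are blocked. Let $F_t$ be the set of users blocked at $\phi_t$.

> **Algorithm 1: Priced Budget Selection (PBS).** Input: slot $s$, level $a$.
> 1. Let $\alpha$ be the least dyadic number with $\sum_i\min\{a\alpha,\mathrm{price}_i(\alpha)\}\le a\alpha^2$.
> 2. Set $D=\{i:\mathrm{price}_i(\alpha)\ge a\alpha\}$ and $V=a\alpha^2$.
> 3. For each active $q$ whose user is outside $D$, add $\delta\,u_q(\alpha)(\mu_q+\nu_q)$ to $\mu_q$.
> 4. Return $(\alpha,D,V)$.

The minima defining $\phi_t$ and $\alpha$ exist, because all values at least $n$ qualify and all sufficiently small values fail. We call $V$ the *value* of the epoch.

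**Lemma 1.** *In each call, $|D|\le\alpha$ and $\phi_s\le\alpha$. Before line 3, the prices outside $D$ sum to at most $V$. Line 3 raises the total weight by at most $2\delta V$.*

*Proof.* Line 1 says that $a\alpha|D|+\sum_{i\notin D}\mathrm{price}_i(\alpha)\le V$, and $D$ contains all blocked users. This gives the first three claims. At most $3w^2/4$ intervals of length at most $w$ contain $s$. Every updated requirement has $\rho_q\le\alpha$, so their $\nu_q$ sum to at most
$$\frac{3w^2}{4}\sum_{\text{dyadic }\rho\le\alpha}\frac{\rho^2}{w^2}=\alpha^2\le V.$$
Their loads are at most $1$, and the last claim follows. ∎

### 4.2 Combining Forecasters

Suppose each $f$ predicts a point $\hat y(f)$, and $p$ is a distribution on $\mathcal F$. The *radius* of $f$ is the least radius of a closed ball around $\hat y(f)$ whose predictions have mass above $1/2$. The *center* $\hat r$ is a prediction of least radius, with ties broken in a fixed order.

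To *update* $p$ with an observation $y'$, call $f$ *promoted* if $\|\hat y(f)-y'\|<\|\hat r-y'\|/3$. Double the promoted masses, normalize, and replace the result $p$ by $0.9p+0.1\pi$.

**Lemma 2.** *Start from $p=\pi$ and consider any run of consecutive updates. If $f$ is promoted in $N_+$ of them and not in the other $N_-$, then $N_+\le3N_-+13L(f)$.*

*Proof.* We first show that the promoted mass is at most $1/2$. Suppose not, and let $R<\|\hat r-y'\|/3$ be the largest distance from a promoted prediction to $y'$. A promoted forecaster has radius at most $2R$, so the center does too. The two majorities intersect, which gives $\|\hat r-y'\|\le3R$, a contradiction.

The normalizer is therefore at most $3/2$. A promotion multiplies $p(f)$ by at least $1.2$, and any update multiplies it by at least $0.6>1.2^{-3}$. Always $\pi(f)/10\le p(f)\le1$. Hence $N_+-3N_-\le\ln(10/\pi(f))/\ln1.2\le13L(f)$. ∎

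### 4.3 The Mechanism

PBM keeps a distribution $\pi_v$, initially $\pi$, for each dyadic value $v$. The first epoch starts at slot $1$ with level $1$.

> **Algorithm 2: One epoch of PBM.** Input: starting slot $s$, level $a$.
> 1. Set $(\alpha,D,V)=\mathrm{PBS}(s,a)$. For $t\ge s$ write
> $$\sigma_t=\max\{\alpha,\phi_t\},\qquad z_t=\sum_{i\notin D\cup F_t}x_{i,t}.$$
> 2. Draw $\xi,\xi'\in\mathbb R^d$ with independent Laplace coordinates of scale $1/\sqrt d$. Independently draw $Z\ge0$ with $\Pr[Z\ge z]=(1+z)^{-2}$.
> 3. Publish $r_s=y=z_s+\alpha\xi$.
> 4. For $t=s+1,s+2,\dots$:
>    - **Timeout.** If $t\ge s+a$, then with probability $1/a$ end this epoch and start one at $t$ with level $128a$.
>    - Otherwise let $\hat r_t$ be the center, under $\pi_V$, of the predictions $\hat y_t(f)=y+f_t-f_s$. Put
>    $$h_t=\frac{\sigma_t^2+\|z_t-\hat r_t\|^2}{BV},\qquad H_t=h_{s+1}+\dots+h_t .$$
>    - **Alarm.** If $H_t>Z$, update $\pi_V$ with $y'=z_t+\sigma_t\xi'$. End this epoch and start one at $t$ with level $1$.
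>    - Otherwise publish $r_t=\hat r_t$.

We set $H_s=0$. With the trivial library $\hat r_t=y$, so PBM repeats its last release. By Lemma 1,
$$\sigma_s=\alpha,\qquad\|z_t-c_t\|\le|D|+|F_t|\le2\sigma_t. \tag{2}$$
Also $\mathbb E\|\xi\|^2=\mathbb E\|\xi'\|^2=2$.

The alarm rate follows the squared error itself, while one user changes that rate only by a factor $e^{O(1/\sigma_t)}$. For this reason change detection needs no union bound over slots. The only logarithm comes from the prices.

### 4.4 Analyses

**Time Cost Analysis.** A call to PBS tries $O(\log(4n/\phi_s))$ accuracies, each in time linear in the number of active requirements. The other work in a slot is polynomial in that number, $d$ and $|\mathcal F|$. Expired requirements can be discarded.

**Privacy Analysis.**

**Theorem 1.** *PBM is private for every family of requirements. In the homogeneous setting it also satisfies classical $w$-event privacy.*

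The proof is in Section 7.1.

**Utility Analysis.**

**Theorem 2.** *There is an absolute constant $C$ such that, for every stream, every family of requirements, every $T$ and every plan, PBM satisfies*
$$\mathbb E\,\mathrm{Err}_T\le C\big(\mathrm{Fit}+\ln^2w\cdot\mathrm{Noise}\big).$$
*In particular, $\mathbb E\,\mathrm{Err}_T=O(\log^2w)\cdot\mathrm{OPT}_T$.*

The proof is in Section 7.2.

**Corollary 1.** *Take fixed requirements and the trivial library.*

*(a) On every stream, $\mathbb E\,\mathrm{Err}_T=O(\log^2w)\cdot\mathrm{SCH}_T$.*

*(b) Suppose $c_t$ changes at most $k_i$ times in any $w_i$ consecutive slots, and at most $\alpha$ users have $\mathcal E_i<(k_i+1)\sqrt d/\alpha$. Then $\mathbb E\,\mathrm{Err}_T/T=O(\alpha^2\log^2w)$.*

*Proof.* Part (a) follows from Proposition 1. For (b), cut at the changes, omit those users and use accuracy $\alpha$ throughout. ∎

PBM is not told $k_i$ or $\alpha$.

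**Discussion on Scope.** As in [2], the benchmark charges omitted users their worst-case bias. It does not include separate schedules for separate bins, or averaging of several publications.

## 5 Lower Bounds

In this section the requirements are homogeneous with $\mathcal E\le1$, and the library is trivial. A mechanism is *admissible* if one of the following holds:

- **(A)** it satisfies classical $w$-event privacy and $n\ge2dw^2/\mathcal E$;
- **(B)** it satisfies Definition 2 and $n\ge2d\,4^w/\mathcal E$.

### 5.1 A Budget Inequality for All Mechanisms

An arbitrary mechanism need not divide its budget among slots. The next lemma shows that its errors behave as if it did.

**Lemma 3.** *For each $k\le w$ there are random databases $X^1,\dots,X^k$ with the following property. Place them on disjoint sets of slots inside one window, and let the rest of the stream be independent of them. Suppose the output of an admissible mechanism, online or not, gives an estimate of the histogram of $X^j$ with mean squared error $d\eta_j^2$. Then*
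$$\sum_{j=1}^k\frac1{1+4\eta_j}\le9\mathcal E .$$

*Proof.* Let $\mathcal P$ be the set of unit vectors of $\{0,1\}^k$ in case (A), and all of $\{0,1\}^k$ in case (B). Put $N=\lceil|\mathcal P|/\mathcal E\rceil$. For each bin and each $p\in\mathcal P$, reserve a pool of $N$ users and draw an independent uniform $N_p\in\{0,\dots,N-1\}$. The first $N_p$ users of the pool occupy that bin in those $X^j$ with $p_j=1$. All other entries are $0$.

The map $v\mapsto1/(1+4\sqrt v)$ is convex. It therefore suffices to treat one bin, with $\eta_j^2$ the error in that bin, and then average over bins. The counts of this bin form the vector $c=\sum_pN_p\,p\in\mathbb Z^k$.

Let $\Phi(c,o)$ be the joint density of $c$ and the output $o$. Define $\Phi^+$ in the same way, but let each $N_p$ range over $\{0,\dots,N\}$, keeping the weight $N^{-|\mathcal P|}$ per configuration. Densities are taken with respect to the sum of these finitely many output laws. The mass of $\Phi^+$ is $(1+1/N)^{|\mathcal P|}\le e^{\mathcal E}$.

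For every $b\in\{0,1\}^k$,
$$\Phi(c-b,o)\le e^{\mathcal E}\,\Phi^+(c,o). \tag{3}$$
To see this in case (B), increase $N_b$ by one, which changes one user. In case (A), increase $N_p$ by one for each unit vector $p\le b$, which changes at most one row per slot. Both maps are injective and add $b$ to the counts.

Define $(\mathsf D_j\Psi)(c,o)=\max\{\Psi(c,o),\Psi(c-\mathbf e_j,o)\}$. By (3), $\mathsf D_1\cdots\mathsf D_k\Phi$ has mass at most $e^{2\mathcal E}$.

A finitely supported sequence $\psi\ge0$ on $\mathbb Z$ satisfies
$$\sum_z\max\{\psi(z),\psi(z-1)\}\ge\sum_z\psi(z)+\max_z\psi(z),$$
as one sees by using $\psi(z)$ up to a maximizer and $\psi(z-1)$ after it. So applying $\mathsf D_j$ to any $\Psi\ge\Phi$ of finite support in $c$ adds mass at least
$$\gamma_j=\int\sum_{c_{-j}}\max_{c_j}\Phi(c,o)\,do .$$
Therefore $\sum_j\gamma_j\le e^{2\mathcal E}-1\le6.4\,\mathcal E$.

With probability at least $3/4$, $c_j$ is one of the at most $1+4\eta_j$ integers within $2\eta_j$ of its estimate. Hence $(1+4\eta_j)\gamma_j\ge3/4$, and the lemma follows. ∎

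### 5.2 The Price of Adapting to the Stream

**Theorem 3.** *There are absolute constants $c_0>0$ and $w_0$ with the following property. For $w\ge w_0$ and every multiple $T$ of $w$, there is a distribution of streams on which every admissible online mechanism has*
$$\mathbb E\,\mathrm{Err}_T\ge c_0\ln^2w\cdot\mathbb E\,\mathrm{SCH}_T .$$

*Proof.* Fill consecutive blocks of $w$ slots independently. In each block, draw $X^1,\dots,X^w$ from Lemma 3. Independently draw $\ell\in[w]$ with $\Pr[\ell\ge t]=\lambda_t=\min\{1,w/t^3\}$ for $t\in[w]$. The $t$-th slot of the block holds $X^{\min\{t,\ell\}}$.

A schedule can spend $\mathcal E/(4\ell)$ on each of the first $\ell-1$ slots and $\mathcal E/4$ on slot $\ell$, keeping all users. This is valid because a window meets at most two blocks. Its cost per block is at most $32d(\ell^3+w)/\mathcal E^2$. Since $\mathbb E\ell^3\le\sum_t3t^2\lambda_t\le3w(1+\ln w)$, the expected cost per block is $O(dw\ln w/\mathcal E^2)$.

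Let $d\eta_t^2$ be the mechanism's expected error at the $t$-th slot of a block, given $\ell=w$. The mechanism is online, so this is also its expected error there given $\ell\ge t$. Its expected error in the block is thus at least $d\sum_t\lambda_t\eta_t^2$. By Hölder's inequality and Lemma 3,
$$(9\mathcal E)^2\sum_t\lambda_t(1+4\eta_t)^2\ge\Big(\sum_t\lambda_t^{1/3}\Big)^3\ge\Big(\tfrac23w^{1/3}\ln w\Big)^3 .$$
Now use $(1+4\eta)^2\le2+32\eta^2$ and $\sum_t\lambda_t\le w$. For large $w$, the expected error per block is $\Omega(dw\ln^3w/\mathcal E^2)$. ∎

By Proposition 1, the same bound holds against $\mathrm{OPT}_T$. Theorem 2 and Corollary 1(a) therefore have the optimal dependence on $w$.

### 5.3 Tightness of the Benchmark

**Theorem 4.** *Let $\mathcal E\le1/18$. Fix a partition of $[T]$ into intervals $S_j$ of length at most $w$, and let $\mathrm{Noise}^*$ be the infimum of $\mathrm{Noise}$ over plans with this partition. Every admissible mechanism, even an offline one that knows the partition, has $\mathbb E\,\mathrm{Err}_T\ge\mathrm{Noise}^*/216^2$ on some stream that is constant on each $S_j$.*

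Every such stream has $\mathrm{OPT}_T\le\mathrm{Noise}^*$.

*Proof.* Greedily merge consecutive intervals into batches of length at most $w$. Two consecutive batches have total length above $w$, so a window meets at most three batches. Fill each batch independently using Lemma 3.

Estimate the histogram on $S_j$ by the average of the releases there, and let $d\eta_j^2$ be the mean squared error, which we may assume finite. By convexity, $\mathbb E\,\mathrm{Err}_T\ge\sum_j|S_j|\,d\eta_j^2$. Since $9\mathcal E\le1/2$, Lemma 3 gives $4\eta_j\ge1$. It then gives $\sum_j1/\eta_j\le72\mathcal E$ within each batch. So $\alpha_j=216\sqrt d\,\eta_j$ and $D_j=\emptyset$ satisfy (1), which proves the bound on average over the streams. ∎

## 6 Conclusion

Under personalized $w$-event privacy, the optimal competitive ratio for squared error against hindsight is $\Theta(\log^2w)$. PBM attains it in polynomial time, for time-varying requirements and any finite library of forecasters. Two questions remain open. One is whether the constants can be made practical. The other is whether Theorem 3 holds under Definition 2 with polynomially many users, as it does under classical $w$-event privacy.

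## 7 Appendix

### 7.1 Proof for Privacy Analysis

An epoch *charges* $q$ if line 3 of PBS updates $\mu_q$ with a positive load. In that case $\rho_q\le\alpha<w\rho_q$. Let $\Lambda_q$ be the sum of the loads charged to $q$.

**Lemma 4.** *On every execution, $\Lambda_q\le64\,\delta^{-1}\ln w$.*

*Proof.* Write $q=(i,I,\mathcal E)$, $\rho=\rho_q$ and $\nu=\nu_q$. A charge of load $u\le1$ multiplies $\mu_q+\nu$ by $1+\delta u\ge e^{\delta u/2}$. So the final weight satisfies
$$\Lambda_q\le2\delta^{-1}\ln(1+\mu_q/\nu). \tag{4}$$

Suppose an epoch starts in $I$ when some member of the group of $q$ already has positive weight. Then the previous epoch also started in $I$ and lasted fewer than $w$ slots. An epoch that times out lasts at least as long as its level. Hence the current level satisfies $a\le128w$.

*Case $n_q\le2w\rho$.* Here $\nu\ge\rho/(2w^3)$. Just before the last charge of $q$, its user has price below $a\alpha$ and the load exceeds $1/w$. So either $\mu_q=0$ or $\mu_q<wa\alpha\le128w^3\rho$. After the charge,
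$$1+\mu_q/\nu\le2(1+256w^6)\le w^{16},$$
and (4) gives the claim.

*Case $n_q>2w\rho$.* An epoch that charges $q$ omits at most $\alpha<n_q/2$ users. It therefore charges the same load to more than half of the group. So $\Lambda_q$ is at most twice the average of $\Lambda$ over the group.

Consider any epoch that charges a member of the group. Over the charged members, $\sum\mu u$ is either $0$ or at most $V=a\alpha^2\le128w^3\rho^2$. Also $n_q\nu=\rho^2/w^2$. The total weight of the group thus rises by at most $129w^3\rho^2$. There are at most $w$ such epochs, so the final average of $\mu/\nu$ is at most $129w^6$. By (4) and Jensen's inequality, the average of $\Lambda$ is at most
$$2\delta^{-1}\ln(1+129w^6)\le32\,\delta^{-1}\ln w .$$
Doubling this gives the claim. ∎

**Proof of Theorem 1.** Let the *transcript* up to slot $T$ consist of the epoch boundaries, their types, and all vectors $y$ and $y'$. Together with public information, it determines the weights, the outputs of PBS, the distributions $\pi_v$, the centers and the releases. It suffices to show that the transcript is private.

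The density of a transcript is a product over epochs. Apart from data-independent factors for the timeout coins, an epoch contributes at most two Laplace densities and one of the factors
$$\frac1{(1+H_t)^2},\qquad \frac1{(1+H_{t-1})^2}-\frac1{(1+H_t)^2}=\frac{h_t\,(2+H_{t-1}+H_t)}{(1+H_{t-1})^2(1+H_t)^2}. \tag{5}$$
The first is for no alarm through slot $t$, and the second is for an alarm at $t$.

Fix a transcript and a requirement $q=(i,I,\mathcal E)$, and change $(x_{i,t})_{t\in I}$. For an epoch from $s$ to $s'$, let $\kappa$ be the maximum of $1/\sigma_t$ over slots $t\in I\cap[s,s']$ with $i\notin D\cup F_t$. Put $\kappa=0$ if there is no such slot, and take $s'=T$ for an unfinished epoch.

Only at these slots can $z_t$ change. It changes by at most $2$ in $\ell_1$ and by at most $\sqrt2$ in $\ell_2$. So each Laplace density changes by a factor of at most $e^{2\sqrt d\,\kappa}$. The function $z\mapsto\ln(\sigma^2+\|z-\hat r\|^2)$ is $(1/\sigma)$-Lipschitz. Hence each $h_t$ changes by a factor of at most $e^{\sqrt2\kappa}$, and each expression in (5) by at most $e^{6\sqrt2\kappa}$. The privacy loss of the epoch is at most
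$$(4\sqrt d+6\sqrt2)\,\kappa\le13\sqrt d\,\kappa\le\frac{13\,\mathcal E}{K}\,\rho_q\kappa .$$

It remains to sum $\rho_q\kappa$ over epochs.

- At most one epoch starts before $I$ and meets it. It has $\rho_q\kappa\le1$, since $t\in I$ and $i\notin F_t$ imply $\rho_q\le\phi_t\le\sigma_t$.
- At most $w$ epochs start in $I$. If $i\in D$ then $\kappa=0$. Otherwise $\rho_q\kappa\le\rho_q/\alpha\le u_q(\alpha)+1/w$.

The total loss is at most $13\,\mathcal E(2+\Lambda_q)/K$, which is at most $\mathcal E$ by Lemma 4.

In the homogeneous setting all users have equal prices, so each of $D$ and $F_t$ is empty or contains everyone. The argument then applies unchanged when the changed row varies with the slot. ∎

### 7.2 Proof for Utility Analysis

**Proof of Theorem 2.** Fix $T$ and a plan. Write $L_j=L(f^j)$ and $\beta_j=2K\alpha_j$. Put
$$g_t=\|c_t-m_j-f^j_t\|^2+\beta_j^2\quad(t\in S_j),\qquad G=\sum_{t\le T}g_t=\mathrm{Fit}+4K^2\,\mathrm{Noise}.$$
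We show that $\mathbb E\,\mathrm{Err}_T=O(G)$.

Since $\rho_q\le2K\sqrt d/\mathcal E$, condition (1) gives, for every $q=(i,I,\mathcal E)$,
$$\sum_{j:\ S_j\cap I\ne\emptyset,\ i\notin D_j}L_j\,\rho_q/\beta_j\le1. \tag{6}$$
So during $S_j$, no user outside $D_j$ is blocked at any accuracy that is at least $\beta_j$. Also $|D_j|\le\beta_j/2$. It follows that $\phi_t\le2\beta_j$ for $t\in S_j$, and hence
$$\phi_t^2\le4g_t. \tag{7}$$

Index the epochs that start in $[T]$ by $k$, with start $s_k$, level $a_k$ and value $V_k$. Put
$$\Sigma=\sum_kV_k,\qquad A=\sum_ka_k\,g_{s_k}.$$
The variable $\Sigma$ is bounded, since levels are at most $128T$ and accuracies are at most $2n$. Let $W$ be the total weight after slot $T$. Weights never decrease, and $W\le2\delta\Sigma$ by Lemma 1.

We use the following consequence of line 1 of PBS twice. If $\beta$ is dyadic and $U$ is a set of users, then
$$|U|\le\beta/2\quad\text{and}\quad\sum_{i\notin U}\mathrm{price}_i(\beta)\le a\beta^2/2\qquad\Longrightarrow\qquad V\le a\beta^2. \tag{8}$$
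Prices and weights at the start of an epoch are always taken before line 3. Below, $C_1,C_2,C_3$ are absolute constants that do not depend on $B$.

**Step 1: The values bound the error.** By (2), the expected error at the first slot of an epoch is at most $4\alpha^2+2\alpha^2\le6V$. At each later slot where the epoch publishes,
$$\|r_t-c_t\|^2\le2\|\hat r_t-z_t\|^2+8\sigma_t^2\le8BVh_t .$$
These $h_t$ sum to at most $Z$. The variable $Z$ is independent of the past and has mean $1$. Hence
$$\mathbb E\,\mathrm{Err}_T\le(8B+6)\,\mathbb E\Sigma. \tag{9}$$

**Step 2: Starting slots.** At most one epoch starts at slot $t$. Either its level is $1$, or it follows a timeout. Given the past, an epoch of level $a$ times out at $t$ with probability at most $1/a$, and the new level is $128a$. Therefore
$$\mathbb EA\le129\,G. \tag{10}$$

**Step 3: The largest values in each interval.** For an epoch of level $a$ that starts at $s\in S_j$, let
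$$P=\sum_q\mu_q\rho_q/\beta_j,$$
summed over the requirements active at $s$ whose user is outside $D_j$. Apply (8) with $U=D_j$ and the least dyadic $\beta\ge\max\{\beta_j,\sqrt{2P/a}\}$. This gives
$$V\le4a\beta_j^2+8P\le4ag_s+8P .$$

Let $Y_j$ be the sum of the $L_j$ largest values of epochs starting in $S_j$, or of all of them if there are fewer. Put $Y=\sum_jY_j$. Sum the last inequality over these epochs, bound each weight by its value after slot $T$, and apply (6). We obtain
$$Y\le4A+8W. \tag{11}$$

Call an epoch *internal* if it and its successor start in the same $S_j$. Each $S_j$ contains the start of at most one non-internal epoch. So the non-internal epochs have total value at most $Y$.

**Step 4: Internal timeouts.** Let an internal epoch with start $s$ and level $a$ time out at $s'$. Let the next call to PBS return $(\alpha',D',V')$, so that $V'=128a\alpha'^2$. Let $X$ be the total weight at $s$ of the requirements that are active at $s$ but not at $s'$. Take $U=D'\cup F_s$ and the least dyadic
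$$\beta\ge\max\{8\alpha',\,4\phi_s,\,2\sqrt{X/a}\}.$$
Then $|U|\le\alpha'+\phi_s\le\beta/2$, and at slot $s$ no user outside $U$ is blocked at $\beta$. The prices of these users have two parts.

- Requirements that expire before $s'$ contribute at most $X\le a\beta^2/4$.
- The others have $u_q(\beta)\le u_q(\alpha')/8$, and their weights are no smaller at $s'$. By Lemma 1 they contribute at most $V'/8=16a\alpha'^2\le a\beta^2/4$.

So (8) applies. Since $8\alpha'$ and $4\phi_s$ are dyadic, (7) gives
$$V\le\max\{64a\alpha'^2,\,16a\phi_s^2,\,16X\}\le V'/2+64ag_s+16X .$$
Each requirement contributes to $X$ for at most one epoch. The internal timeouts therefore have total value at most
$$\Sigma/2+64A+16W. \tag{12}$$

**Step 5: Internal alarms that do not promote the plan's forecaster.** Consider an internal epoch of $S_j$ that ends in an alarm. Call it a *hit* if the update promotes $f^j$, and a *miss* otherwise. Let $M$ be the total value of all misses.

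Consider an epoch starting at $s\in S_j$ and a later slot $t\in S_j$. With $y'=z_t+\sigma_t\xi'$,
$$\hat y_t(f^j)-y'=(y-c_s)+(c_s-m_j-f^j_s)-(c_t-m_j-f^j_t)+(c_t-y').$$
By (2), its norm is at most
$$\alpha(2+\|\xi\|)+\sqrt{g_s}+\sqrt{g_t}+\sigma_t(2+\|\xi'\|).$$
If an alarm at $t$ would be a miss, then $\|z_t-\hat r_t\|\le\sigma_t\|\xi'\|+3\|\hat y_t(f^j)-y'\|$. By (7), $\sigma_t^2\le\alpha^2+4g_t$. So in that case
$$BVh_t\le R_t:=C_1\Big[(\alpha^2+g_t)(1+\|\xi'\|^2)+\alpha^2\|\xi\|^2+g_s\Big].$$

Condition on the past, on $\xi$ and $\xi'$, and on this epoch's timeout coins. Only $Z$ remains random. All the $h_t$ are determined, and so is whether an alarm at $t$ would be a miss. Let $s'$ be the slot at which the epoch ends. For $t$ before the timeout slot,
$$\Pr[\text{alarm at }t]=\frac1{(1+H_{t-1})^2}-\frac1{(1+H_t)^2}\le\frac{2h_t}{(1+H_{t-1})^2}=2h_t\Pr[s'\ge t].$$
Hence
$$V\Pr[\text{miss}]\le\frac2B\,\mathbb E\sum_{t\in S_j,\ s<t\le s'}R_t .$$

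Now average over $\xi$, $\xi'$ and the coins. The length $s'-s$ is at most the waiting time for the timeout. That waiting time is independent of $\xi$ and $\xi'$ and has mean at most $2a$. Moreover, $s'$ is independent of $\xi'$. Given the past, the expected contribution of this epoch to $M$ is thus at most
$$\frac{C_2}B\Big(V+ag_s+\mathbb E\sum_{s<t\le\min\{s',T\}}g_t\Big).$$
The intervals $(s,s']$ of different epochs are disjoint. Summing and using (10) gives
$$\mathbb EM\le\frac{C_3}B\,(\mathbb E\Sigma+G). \tag{13}$$

**Step 6: Hits.** Fix $j$ and a dyadic $v$. Let $N_v$ be the number of epochs of value $v$ that start in $S_j$. The internal alarms of $S_j$ with value $v$ form a run of consecutive updates of $\pi_v$. By Lemma 2, the number of hits among them is at most three times the number of misses plus $13\min\{L_j,N_v\}$.

Let $v^*$ be the $L_j$-th largest value of an epoch starting in $S_j$, or $0$ if there is none. Then
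$$\sum_vv\min\{L_j,N_v\}\le\sum_{v>v^*}vN_v+2L_jv^*\le3Y_j .$$
So all internal alarms together have total value at most
$$4M+39Y. \tag{14}$$

**Step 7: Summation.** Every epoch is non-internal, an internal timeout, or an internal alarm. By (11), (12) and (14),
$$\Sigma\le Y+\Big(\frac\Sigma2+64A+16W\Big)+(4M+39Y)\le\frac\Sigma2+224A+336W+4M .$$
We have $336W\le672\,\delta\,\Sigma\le\Sigma/8$. Fix $B=32C_3$, so that (13) gives $4\,\mathbb EM\le(\mathbb E\Sigma+G)/8$. Taking expectations and using (10),
$$\tfrac14\,\mathbb E\Sigma\le\big(224\cdot129+\tfrac18\big)\,G .$$
By (9), $\mathbb E\,\mathrm{Err}_T=O(G)=O(\mathrm{Fit}+\ln^2w\cdot\mathrm{Noise})$. ∎
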